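# Exact Impulsive Modelling of Periodic Responses in Reset Control Systems, with Convergence Conditions and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loop-shaping a reset controller requires its closed-loop frequency response. The impulsive description of Buitenhuis, Saikumar and HosseinNia approximates this response by assuming convergence to a periodic steady state, two resets per period, and a small shift of the reset instants. This work replaces these assumptions by theorems, for SISO zero-crossing loops with a stable base-linear system and a strictly proper plant. At all but isolated frequencies, the half-wave symmetric response with two resets per period is given exactly, in closed form, with a necessary and sufficient test for its existence. If the reset element has no pole at the origin and a ramp produces $m$ nondegenerate resets, then a stable response with $2m$ resets per period exists at all sufficiently low frequencies. An $m$-step recursion gives its harmonics with exponentially small error. It attracts all solutions if the $\mathcal H_\beta$ condition holds with $\beta$ matched to the DC gain of the resetting states. At sufficiently high frequencies, for strictly contracting resets without time regularization, the two-reset response exists. It is stable if the non-resetting dynamics are Hurwitz, and unstable if they have a pole in the open right half-plane. A second-order example shows that $\mathcal H_\beta$ alone does not imply convergence, contrary to a published theorem on which existing methods rely.

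## 1 Introduction

Precision motion systems are usually tuned by loop-shaping, and Bode's gain-phase relation limits what a linear controller can achieve in them. Reset Control (RC) relaxes this limit. The Clegg integrator [2], the First Order Reset Element (FORE) [3] and the CgLp filter [4] reset a state at the zeros of their input, which reduces the phase lag of the first harmonic.

Resets also create higher harmonics, which return through the loop and alter the reset instants. Describing functions [5] and their closed-loop extensions [6–8] neglect this effect on the instants. A numerical method [10] includes it, but gives no explicit link to the linear design.

Buitenhuis, Saikumar and HosseinNia [1] supplied such a link. Building on [11], they wrote the closed loop as its Base-Linear System (BLS) driven by impulses. Their main result, called $\delta$-CL [1, Theorem 8], approximates every harmonic of the error under four assumptions on the resets. It takes the existence of a unique steady state from a convergence theorem in [10].

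This work improves that result in three ways, for the class of loops fixed in Section 2.

1. The two-reset formula is made exact, with a necessary and sufficient validity test (Corollary 1).
2. The two-reset restriction is removed at low frequencies, for reset elements without a pole at the origin and under a nondegeneracy condition. Convergence of all solutions is proved at low and at high frequencies under specific forms of the $\mathcal H_\beta$ condition (Theorems 3 and 4).
3. The convergence theorem of [10] is shown to be false (Theorem 5). Some hypothesis beyond $\mathcal H_\beta$ is therefore necessary.

Sections 2 and 3 give the framework and the existing methods. Sections 4 and 5 develop the impulse model and its periodic solutions. Section 6 contains the analytical solution. Sections 7 and 8 test the earlier assumptions on examples that can be checked by hand, and Section 9 concludes.

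## 2 Preliminaries on Reset Control

### 2.1 Reset control

The loop is the SISO loop of [1]. The error $e=r-y$ passes through a proper filter $K\not\equiv0$ to give $q$. The reset element $(A_R,B_R,C_R,D_R)$ maps $q$ to the input of a strictly proper system $G$, whose output is $y$.

The element has $k$ resetting states $w=J_R^\top x_R$, where $J_R$ selects coordinates. A reset multiplies $w$ by $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$, with $\gamma_i\in[-1,1)$. Order the closed-loop state as $x=(\zeta,w)$, so that $w=J^\top x$ with $J=[0\;\,I]^\top$. Then
$$\dot x=Ax+br,\qquad q=cx+dr,\qquad x^+=x+Bw,\qquad B=J(\Gamma-I).\tag{1}$$
Since $G$ is strictly proper, $cJ=0$ and both $q$ and $e$ are continuous. The $\zeta$-block of $A$ is written $A_{11}$. It describes the loop with $w$ held at zero. The value of $w$ just before a reset is called the *weight* of that reset.

**Definition 1 (Reset law).** Fix a time regularization $\tau\ge0$. Let $I(s)=[s+\tau,\infty)$ if $\tau>0$, and $I(s)=(s,\infty)$ if $\tau=0$. After a reset at $s$, the next reset occurs at the first zero of $q$ in $I(s)$.

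Solutions are left-continuous, defined for all future time, and have finitely many resets in bounded intervals. For $\tau>0$ every initial state gives such a solution. For $\tau=0$, deadlock and Zeno trajectories are disregarded, as in [1].

Throughout, $A$ is Hurwitz, with $\|e^{At}\|\le C_0e^{-\lambda t}$ for $t\ge0$ and some $\lambda>0$. With $S_L$ the BLS sensitivity, define
$$\chi(s)=J_R^\top(sI-A_R)^{-1}B_R,\qquad F(s)=S_L(s)G(s)C_R(sI-A_R)^{-1}J_R(\Gamma-I).$$
The BLS transfer function to $e$ from an input entering along $B$ is $-F$.

The reference is $r=\operatorname{Im}(Re^{j\omega t})$ with $R\ne0$, and $T=\pi/\omega$ is its half period. Let $Q_L=K(j\omega)S_L(j\omega)R$. The finitely many frequencies at which $Q_L=0$, or $j\omega$ is an eigenvalue of $A_R$, are excluded.

Time is shifted and signals are scaled so that the periodic BLS solution $x_L$ has
$$q_L(t)=\sin\omega t,\qquad w_L(t)=\operatorname{Im}\big(\chi(j\omega)e^{j\omega t}\big).\tag{2}$$
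Instants and weights refer to this normalization. Undoing it multiplies the $n$-th harmonic by $\Psi_n=|Q_L|e^{jn\angle Q_L}$.

### 2.2 Stability

**Definition 2 (Certificate).** A certificate with slope $\kappa\in\mathbb R^k$ consists of positive definite matrices $P,\rho$ and a number $\alpha>0$ such that
$$A^\top P+PA\le-2\alpha P,\qquad J^\top P=\rho\,(J^\top-\kappa c),\qquad \Gamma^\top\rho\,\Gamma\le\rho .$$

This is the Lyapunov form of the $\mathcal H_\beta$ condition [12], with $\beta=\rho\kappa$ up to a sign convention. By the Kalman–Yakubovich–Popov lemma [16, Lemma 6.3], suitable $P$ and $\alpha$ exist if $\rho(J^\top-\kappa c)(sI-A)^{-1}J$ is strictly positive real and this realization is minimal. Write $\|x\|_P^2=x^*Px$.

## 3 Frequency-domain describing methods

The closed-loop describing functions of [6–8] model two resets per period and place them at the zeros of the first harmonic of the triggering signal. A test for additional resets is given in [9]. It assumes that the trajectory equals that of the BLS until the first reset of each cycle.

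The $\delta$-CL method assumes two resets per period, the BLS crossing direction, the existence of a crossing, and a small phase shift of that crossing [1, Assumptions 1–4].

The numerical method CL-FR [10] solves coupled nonlinear equations for the state, the phase and all reset intervals. Existence and local stability of forced oscillations were studied earlier, in state space, in [13].

| Method | Resets per period | Reset instants | Convergence |
|---|---|---|---|
| Describing functions [6–8] | 2 | from the first harmonic | assumed, or from Claim C |
| $\delta$-CL [1] | 2 | near the BLS zeros | from Claim C |
| CL-FR [10] | any | exact, numerical | from Claim C |

**Claim C** ([10, Lemma 2, Theorem 1, Corollary 1], restated in [1, Theorem 5]). Suppose that $\mathcal H_\beta$ holds, the reset element starts at zero, and there are infinitely many reset instants, tending to infinity. Then the response to a sinusoid converges to a unique periodic solution, which has no even harmonics.

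Claim C is not used below. It is disproved in Section 8.2.

## 4 Impulse Reset Modelling

The deviation $\xi=x-x_L$ obeys
$$\dot\xi=A\xi,\qquad \xi^+=\xi+Bw,\qquad q=q_L+c\xi,\qquad w=w_L+J^\top\xi.\tag{3}$$
Let $g(t)=ce^{At}B$ and $h(t)=J^\top e^{At}B$ for all real $t$. Note that $g(0)=0$.

**Definition 3 (Reset recursion).** Let $(q_0,w_0)$ be $C^1$ data on an interval, and let $s_1$ be the first zero of $q_0$. For $i\ge1$ put
$$v_i=w_{i-1}(s_i),\qquad q_i=q_{i-1}+g(\cdot-s_i)v_i,\qquad w_i=w_{i-1}+h(\cdot-s_i)v_i,\tag{4}$$
and let $s_{i+1}$ be the first zero of $q_i$ in $I(s_i)$. The recursion stops when the interval contains no such zero. It is *regular with $m$ resets* if:

- it stops after $m\ge1$ steps, and $s_1$ and $s_m+\tau$ are interior points of the interval;
- $\dot q_{i-1}(s_i)\ne0$ for each $i$;
- for each $i$, $q_i(s_i+\tau)\ne0$ if $\tau>0$, and $\dot q_i(s_i)\ne0$ if $\tau=0$.

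If $(q_0,w_0)$ is the BLS response from a given state, then the reset system started there has $q=q_i$ and $w=w_i$ on $(s_i,s_{i+1}]$. This is the impulse description of [1]; see also [9, Lemma 1].

**Lemma 1 (Persistence).** On a compact interval, the data that are regular with $m$ resets form an open subset of $C^1$. On this set the $s_i$ and $v_i$ are $C^1$ functions of the data, and hence locally Lipschitz.

*Proof.* Suppose that the first $i$ instants and weights are $C^1$ functions near given regular data. Then so are $q_i$ and $w_i$, as elements of $C^1$. The evaluation map $(f,t)\mapsto f(t)$ is $C^1$. The implicit function theorem therefore continues the simple zero $s_{i+1}$ uniquely within some distance $\epsilon$, and $v_{i+1}$ is $C^1$ as well.

It remains to exclude earlier zeros. If $\tau>0$ and $\epsilon$ is small, the unperturbed $q_i$ has no zero on the compact interval $[s_i+\tau-\epsilon,s_{i+1}-\epsilon]$, and this persists. If $\tau=0$, the same holds on $[s_i+\epsilon,s_{i+1}-\epsilon]$. On $[s_i-\epsilon,s_i+\epsilon]$ the perturbed $q_i$ is then strictly monotone, and it vanishes at the perturbed $s_i$ because $g(0)=0$.

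Before $s_1$ and after $s_m$ the same argument applies, using the endpoints of the interval. ∎

**Lemma 2 (Bound for any number of resets).** Let a certificate with slope $\kappa$ exist. For any $C^1$ pair $(q_L,w_L)$ in (3), put $\varphi=w_L-\kappa q_L$ and $\eta=\xi+J\varphi$. Then $q-q_L=c\eta$, and
$$\|\eta(t)\|_P\le e^{-\alpha(t-t_0)}\|\eta(t_0)\|_P+\int_{t_0}^te^{-\alpha(t-s)}\|J\dot\varphi(s)-AJ\varphi(s)\|_P\,ds.\tag{5}$$
In particular, for the sinusoid (2) every solution satisfies
$$\limsup_{t\to\infty}|q-q_L|\le\varepsilon(\omega):=\frac{\sqrt{cP^{-1}c^\top}}{\alpha}\,\big\|(j\omega I-A)J(\chi(j\omega)-\kappa)\big\|_P .\tag{6}$$

*Proof.* From $cJ=0$ it follows that $c\eta=c\xi$, $J^\top PJ=\rho$ and $J^\top P\eta=\rho(w-\kappa q)$. At a reset $q=0$, so $\|\eta\|_P^2$ changes by
$$2w^\top(\Gamma-I)^\top\rho w+w^\top(\Gamma-I)^\top\rho(\Gamma-I)w=w^\top(\Gamma^\top\rho\Gamma-\rho)w\le0 .$$
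Between resets $\dot\eta=A\eta+J\dot\varphi-AJ\varphi$, and $\|e^{At}\|_P\le e^{-\alpha t}$. This gives (5). The Cauchy–Schwarz inequality gives (6). ∎

## 5 Periodic results

### 5.1 Closed-loop frequency-domain description

A solution is called *symmetric* if $x(t+T)=-x(t)$ and its set of reset instants is $T$-periodic. The approach below follows Tsypkin's treatment of relay systems [14], except that the impulse weights are unknown as well. Define
$$W(t)=e^{At}(I+e^{AT})^{-1}B\quad(0<t\le T),\qquad W(t+T)=-W(t).$$
This function solves $\dot W=AW$ between multiples of $T$, and $W(0^+)-W(0)=B$.

For offsets $0=\sigma_1<\dots<\sigma_m<T$, form the block matrices and the vector
$$W_q=[cW(\sigma_i-\sigma_l)]_{i,l},\qquad W_w=[J^\top W(\sigma_i-\sigma_l)]_{i,l},\qquad u=(e^{j\omega\sigma_i})_i .$$
When $I-W_w$ is invertible, put
$$X=(I-W_w)^{-1}\big(u\otimes\chi(j\omega)\big),\qquad N=u+W_qX\in\mathbb C^m.\tag{7}$$

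**Theorem 1 (Exact symmetric responses).** Let $I-W_w$ be invertible and $N\ne0$. A symmetric solution whose resets have the offsets $\sigma_i$ exists if and only if both of the following hold.

(a) $N\in e^{j\Phi}\mathbb R^m$ for some real $\Phi$.

(b) Put $t_i=\sigma_i-\Phi/\omega$, $t_{m+1}=t_1+T$, $(v_1,\dots,v_m)=\operatorname{Im}(e^{-j\Phi}X)$ and
$$\xi(t)=\sum_{l=1}^mW(t-t_l)v_l .\tag{8}$$
Then, for $i=1,\dots,m$, the first zero of $q_L+c\xi$ in $I(t_i)$ is $t_{i+1}$.

The solution is then unique. Its error is $e=\sum_{n\ge1,\ n\text{ odd}}\operatorname{Im}(E_ne^{jn\omega t})$, where
$$E_n=\delta_{n1}S_L(j\omega)R-\frac{2j\omega}{\pi}\Psi_nF(jn\omega)V_n,\qquad V_n=\sum_{i=1}^mv_ie^{-jn\omega t_i}.\tag{9}$$

*Proof.* Take a symmetric solution with instants $t_i=t_1+\sigma_i$ and weights $v_i$. The difference of the two sides of (8) is a continuous periodic solution of $\dot\xi=A\xi$, so it is zero. Put $\Phi=-\omega t_1$. The conditions $w(t_i)=v_i$ and $q(t_i)=0$ read
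$$v=\operatorname{Im}\big(e^{-j\Phi}u\otimes\chi(j\omega)\big)+W_wv,\qquad 0=\operatorname{Im}(e^{-j\Phi}u)+W_qv .\tag{10}$$
Both matrices are real. Hence (10) is equivalent to $v=\operatorname{Im}(e^{-j\Phi}X)$ and $\operatorname{Im}(e^{-j\Phi}N)=0$. This gives (a), and the reset law gives (b).

Conversely, (a) gives (10), so (8) has the flow and the jumps of (3). By (b) it obeys the reset law. Since $N\ne0$, the angle $\Phi$ is determined modulo $\pi$. Adding $\pi$ shifts each $t_i$ by $-T$ and negates each $v_i$, which leaves (8) unchanged.

The even Fourier coefficients of $W$ vanish. For odd $n$ they equal
$$\frac1T\int_0^TW(t)e^{-jn\omega t}dt=\frac\omega\pi(jn\omega I-A)^{-1}B .$$
Inserting this in (8) gives (9). The series converges uniformly because $e$ is continuous and piecewise $C^1$. ∎

Condition (a) says that $m$ complex numbers lie on a line through the origin. The equations of CL-FR thus reduce to $m-1$ real equations in the $m-1$ offsets.

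### 5.2 Stability of periodic responses

Choose $t_*$ shortly before $t_1$. A symmetric solution is *regular* if its recursion on $[t_*,t_*+T]$ is regular. By Lemma 1 the half-period map $\Pi:\xi(t_*)\mapsto-\xi(t_*+T)$ is then $C^1$ near its fixed point. Its iterates are $(-1)^l\xi(t_*+lT)$, because $q_L$ and $w_L$ change sign after time $T$.

Stability of the solution means stability of this fixed point. The solution *attracts* another one if the iterates of the latter converge exponentially to the fixed point. By Lemma 1 the reset instants and weights then converge exponentially. So does $e$, since the contribution of each impulse to $e$ starts at zero and is therefore Lipschitz in its instant.

The next result is the standard saltation-matrix argument [15], written for (3).

**Theorem 2 (Multipliers).** For a regular symmetric solution, put
$$S_i=I+BJ^\top+p_ic,\qquad p_i=\frac{ABv_i-B\dot w(t_i^-)}{\dot q(t_i^-)},\tag{11}$$
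$$M=e^{A(t_{m+1}-t_m)}S_m\cdots e^{A(t_2-t_1)}S_1 .$$
The solution is exponentially stable if and only if the spectral radius of $M$ is less than one. It is unstable if that radius exceeds one.

*Proof.* Let $\delta\xi$ be a variation of the incoming trajectory, evaluated at $t_i$. It changes the instant by $\delta t=-c\,\delta\xi/\dot q(t_i^-)$ and the weight by $\delta v=J^\top\delta\xi+\dot w(t_i^-)\delta t$. The reset adds $e^{A(t-t_i)}Bv_i$ to the trajectory. The outgoing variation is thus
$$e^{A(t-t_i)}(\delta\xi+B\,\delta v-ABv_i\,\delta t)=e^{A(t-t_i)}S_i\,\delta\xi .$$
So $D\Pi$ is similar to $-M$, and linearization at the fixed point gives the claims. ∎

## 6 Analytical solution

### 6.1 Two resets per period

For $m=1$, (7) becomes
$$X=\big(I-J^\top W(0)\big)^{-1}\chi(j\omega),\qquad N=1+cW(0)X,\qquad W(0)=-e^{AT}(I+e^{AT})^{-1}B .$$

**Corollary 1 (Exact $\delta$-CL).** Outside a discrete subset of $(0,\infty)$, the number $N(\omega)$ is defined and nonzero. At such a frequency let $\Phi=\angle N$, $v=\operatorname{Im}(\bar NX)/|N|$ and $\tau\le T$. There is at most one symmetric solution with two resets per period. It exists if and only if
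$$\sin(\omega s-\Phi)+cW(s)v\ne0\qquad\text{for all }s\in(0,T)\text{ with }s\ge\tau .\tag{12}$$
Its odd harmonics are exactly
$$\boxed{E_n=\delta_{n1}S_L(j\omega)R-\frac{2j\omega}{\pi}\,\Psi_n\,F(jn\omega)\,\frac{\operatorname{Im}(\bar NX)}{|N|}\Big(\frac N{|N|}\Big)^{n}.}\tag{13}$$

*Proof.* The functions $\det(I-J^\top W(0))$ and $N$ are meromorphic in $\omega$ near the positive real axis. Both tend to $1$ as $\omega\to0$, because $W(0)$ is exponentially small and $\chi$ is rational. Their zeros and poles therefore form a discrete set. For $m=1$, condition (a) of Theorem 1 always holds, and (b) is (12). ∎

**Remark 1.** No restriction is placed on $\Phi$ or on the crossing direction. For $\tau=T$, condition (12) is empty. From (10),
$$\big(I+(\operatorname{Re}X)\,W_q\big)v=\cos\Phi\,\operatorname{Im}X .$$
The small-angle step of [1] corresponds to replacing $\cos\Phi$ by $1$ in this identity.

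**Remark 2.** Formula (13) needs only frequency-response data of $K$ and $G$. Evaluating the Fourier series of $W$ at its jump gives
$$cW(0)=-\frac{2\omega}\pi\sum_{n\ge1,\ n\text{ odd}}\operatorname{Re}(KF)(jn\omega),\qquad J^\top W(0)=\frac{I-\Gamma}2+\frac{2\omega}\pi\sum_{n\ge1,\ n\text{ odd}}\operatorname{Re}\hat h(jn\omega),$$
where $\hat h(s)=J_R^\top(sI-A_R)^{-1}J_R(\Gamma-I)-\chi(s)K(s)F(s)$.

### 6.2 Any number of resets at low frequencies

Let $A_R$ be invertible. Run (4) on $[-T/2,T/2]$ with the data $(q_L/\omega,\,w_L/\omega)$. Call the resulting instants $s_i(\omega)$ and the weights $\hat v_i(\omega)$. Here $s_1=0$, and each further step requires one scalar root. No periodicity condition is imposed.

As $\omega\to0$, these data converge in $C^1$ on compact intervals, with error $O(\omega^2)$, to the *ramp*
$$q_0(t)=t,\qquad w_0(t)=\chi(0)t+\chi'(0).\tag{14}$$

**Theorem 3 (Analytical solution with $2m$ resets).** Let $A_R$ be invertible and $\tau\ge0$ fixed. Suppose that the recursion for the ramp (14) on $\mathbb R$ is regular with $m$ resets, with instants $s_i(0)$ and weights $\hat v_i(0)$. Then there are $\omega_0,\delta_0>0$ such that the following hold for all $0<\omega<\omega_0$.

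(i) There is an exponentially stable symmetric solution with exactly $2m$ resets per period. Its harmonics are given by (9) with
$$V_n=\omega\Big[\sum_{i=1}^m\hat v_i(\omega)e^{-jn\omega s_i(\omega)}+O\big((1+n\omega)e^{-\lambda\pi/\omega}\big)\Big].\tag{15}$$
The implied constant is independent of $n$ and $\omega$. Moreover, $s_i(\omega)$ and $\hat v_i(\omega)$ differ from their ramp values by $O(\omega^2)$.

(ii) This solution attracts every solution that has $\|\xi\|\le\delta_0$ at some peak of $|q_L|$.

(iii) If a certificate has $\varepsilon(0)<1$ in (6), this solution attracts every solution. This is the case, in particular, for any certificate with slope $\kappa=\chi(0)$.

*Proof.* In the proofs of (i) and (ii) all signals are divided by $\omega$, so that $q_L=\sin(\omega t)/\omega$.

(i) Let $D=1+\sum_i\|B\hat v_i(0)\|$. Fix $L>s_m(0)+\tau$ with $2L/\pi>C_0\|c\|D$. A trajectory with $\xi(-L)=\xi_0$ is described on $[-L,L]$ by (4) with the data
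$$q_L+ce^{A(t+L)}\xi_0,\qquad w_L+J^\top e^{A(t+L)}\xi_0 .$$
These are within $O(\omega^2+\|\xi_0\|)$ of the ramp in $C^1$. Lemma 1 gives $\delta>0$ such that, for $\|\xi_0\|\le\delta$ and small $\omega$:

- the recursion is regular with $m$ resets;
- its instants $t_i$ and weights $v_i$ are Lipschitz in the data, with a constant independent of $\omega$;
- $\|\xi_0\|+\sum_i\|Bv_i\|\le D$.

Continue the trajectory linearly over $[L,T-L]$. There $|c\xi|\le C_0\|c\|D<2L/\pi\le q_L$, so no further reset occurs. The half-period map is therefore
$$\Pi(\xi_0)=-e^{AT}\xi_0-\sum_{i=1}^me^{A(T-L-t_i)}Bv_i .$$
On the ball $\|\xi_0\|\le\delta$, both its norm and its Lipschitz constant are $O(e^{-\lambda T})$. For small $\omega$ it is a contraction of that ball. Its fixed point has norm $O(e^{-\lambda T})$ and defines the required solution.

The choice $\xi_0=0$ produces $s_i(\omega)$ and $\hat v_i(\omega)$. By the Lipschitz property these are within $O(\omega^2)$ of the ramp values, and within $O(e^{-\lambda T})$ of the instants and weights at the fixed point. Undoing the scaling gives (15). The derivation of (8) and (9) holds for every symmetric solution, so no condition on $N$ is needed.

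(ii) Choose $\delta_0>0$ with $C_0\|c\|\delta_0\le1/2$. By symmetry, let the peak be at $-T/2$. After scaling, $\|\xi(-T/2)\|\le\delta_0/\omega$. Until a reset occurs,
$$|c\xi(t)|\le\frac{e^{-\lambda(t+T/2)}}{2\omega}.$$
On $[-T/2,-T/4]$ this is less than $|q_L|$, since $|q_L|\ge1/(\sqrt2\,\omega)$ there. On $[-T/4,-L]$ it is at most $e^{-\lambda T/4}/(2\omega)$, which for small $\omega$ is less than $2L/\pi\le|q_L|$.

So no reset occurs on $[-T/2,-L]$, and for small $\omega$ this interval is longer than $\tau$. Also $\|\xi(-L)\|\le C_0\delta_0e^{-\lambda(T/2-L)}/\omega\le\delta$ for small $\omega$. The contraction from (i) now applies.

(iii) Return to the normalization (2). The function $\varepsilon$ is continuous at $0$, so there is $\varepsilon_1<1$ with $\varepsilon(\omega)<\varepsilon_1$ for small $\omega$. By Lemma 2, every solution eventually has $|q-q_L|<\varepsilon_1$ and $\|\xi\|\le C_1$, where $C_1$ is independent of $\omega$ and of the solution.

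From then on, no reset occurs within time $\arccos(\varepsilon_1)/\omega$ of a peak of $|q_L|$. At every sufficiently late peak,
$$\|\xi\|\le C_0C_1e^{-\lambda\arccos(\varepsilon_1)/\omega}.$$
This is at most $\delta_0$ for small $\omega$, so (ii) applies. ∎

**Remark 3.** If $\varepsilon(0)<1$ and $\tau>0$, the ramp recursion stops automatically. Indeed, (5) gives $|q(t)-t|\le\varepsilon(0)t+O(1)$ for $t\ge0$, so all resets lie in a bounded interval. Regularity then amounts to $2m$ numbers being nonzero.

**Remark 4.** Under the hypotheses of Theorem 3, the periodic solution follows the BLS just before each group of resets, up to an exponentially small error. This justifies the assumption of [9] at low frequencies.

### 6.3 High frequencies

**Theorem 4 (Validity at high frequencies).** Let $\tau=0$ and $|\gamma_i|<1$ for all $i$. The following hold for all sufficiently large $\omega$.

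(i) The solution of Corollary 1 exists and is regular.

(ii) It is exponentially stable if $A_{11}$ is Hurwitz. It is unstable if $A_{11}$ has an eigenvalue with positive real part.

(iii) It attracts every solution if there is a certificate with slope $\kappa=0$ and $\Gamma^\top\rho\Gamma<\rho$.

*Proof.* (i) Let $T\to0$ and put $b_r=J_R^\top B_R$. Then $W(0)=-B/2+O(T)$ and $\chi(j\omega)=b_r/(j\omega)+O(T^2)$. Since $cB=0$,
$$cW(0)=O(T),\qquad I-J^\top W(0)=\tfrac12(I+\Gamma)+O(T).$$
It follows that $N=1+O(T^2)$, $\Phi=O(T^2)$ and
$$v=-\frac2\omega(I+\Gamma)^{-1}b_r+O(T^2).\tag{16}$$
The function in (12) minus $\sin\omega s$ vanishes at $s=0$ and $s=T$, and its derivative is $O(T)$. Also $\sin\omega s\ge(2/T)\min(s,T-s)$. So (12) holds, and $\dot q(t_1^\pm)=\omega+O(T)\ne0$.

(ii) Here $\dot w_L=b_r\sin\omega t+O(T)$ and $\xi=O(T)$, so $\dot w(t_1^-)=O(T)$. By (11), $p_1=O(T^2)$ and
$$M=(I+TA)\operatorname{diag}(I,\Gamma)+O(T^2).$$
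Thus $k$ eigenvalues of $M$ tend to the $\gamma_i$. Dividing the $\zeta$-rows by $T$ shows that, locally uniformly in $z\in\mathbb C$,
$$T^{-\dim\zeta}\det\big((1+Tz)I-M\big)\to\det(zI-A_{11})\det(I-\Gamma).$$
By Hurwitz's theorem the other eigenvalues are $1+Tz+o(T)$, where $z$ runs over the spectrum of $A_{11}$. Theorem 2 gives the claim.

(iii) For $\kappa=0$, $P$ is block diagonal with last block $\rho$. Let $\bar\gamma=\|\Gamma\|_\rho<1$ and $\bar w=\max_t\|w_L\|_\rho=O(T)$. Below, $C$ denotes constants independent of $T$, of the solution and of the radius $\delta$.

A reset with weight $v$ changes $\|\xi\|_P^2$ by
$$\|\Gamma v-w_L\|_\rho^2-\|v-w_L\|_\rho^2\le4\bar w\|v\|_\rho .$$
It lowers $\|w\|_\rho$ by at least $(1-\bar\gamma)\|v\|_\rho$. Hence
$$U=\|\xi\|_P^2+\frac{4\bar w}{1-\bar\gamma}\|w\|_\rho$$
does not increase at resets. Between resets, $\|w\|_\rho+\|\dot w\|_\rho\le C(1+\|\xi\|_P)$. So, almost everywhere,
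$$\dot U+\alpha U\le-\alpha\|\xi\|_P^2+CT(1+\|\xi\|_P)\le CT .$$
Every solution therefore eventually has $\|\xi\|_P^2\le CT$.

Now take $t_*=-T/2$ and consider $\Pi$ on the ball $\|\xi_0\|_P\le\delta$. Before and after one reset, $\|\xi\|\le C(\delta+T)$ on $[-T/2,T/2]$. For small $\delta$ and $T$ this gives $|c\xi|\le1/2$. All zeros of $q$ then lie in $|\omega t|\le\pi/6$, where $\dot q>\omega/2$. So there is exactly one reset, and it is regular.

At that reset $|\sin\omega t|=|c\xi|\le C\delta$, so $v$ and $\dot w$ are $O(\delta+T)$. The computation leading to (11) applies along each such trajectory. Since $\|I+BJ^\top\|_P\le1$,
$$\|D\Pi\|_P\le e^{-\alpha T}\big(1+C(\delta+T)T\big)\le e^{-\alpha T/2}$$
for a small fixed $\delta$ and all small $T$. The ball is convex. It contains the fixed point from (i) and all late iterates of every solution. These iterates therefore converge exponentially to the fixed point. ∎

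## 7 Setup

The examples use $K=1$ and a FORE with output $w$:
$$\dot w=-aw+aq,\qquad w^+=\gamma w,\qquad\tau=0 .$$
Thus $\chi(s)=a/(s+a)$ and $\chi(0)=1$. The system $G$ is realized minimally.

**Lemma 3 (Matched certificates).** Let $T_0=G/(1+G)$ be stable, and let $a>\sup_{\nu\in\mathbb R}\operatorname{Re}\big(j\nu T_0(j\nu)\big)$. Then $\mathcal H_\beta$ holds, and there is a certificate with slope $\kappa=1=\chi(0)$.

*Proof.* With $\rho=\kappa=1$, the transfer function of Section 2.2 is
$$H=\frac{1+G}{s+a+aG}=\frac1{s+a-sT_0}.$$
The function $sT_0$ is proper and stable. By the maximum principle and uniform continuity, $\operatorname{Re}(1/H)>0$ on a half-plane $\operatorname{Re}s\ge-\epsilon$. So $H$ is strictly positive real.

Write $G=n_G/d_G$ in lowest terms. Then $H=(d_G+n_G)/(sd_G+a(d_G+n_G))$. The Hurwitz polynomial $d_G+n_G$ shares no root with $sd_G$, so the realization is minimal. Finally, $\gamma^2\le1$. ∎

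Every loop that is stable under unity feedback thus has the certificate required in Theorem 3(iii), once the FORE is fast enough.

## 8 Validation

### 8.1 Effects of the two-reset assumption

**Example 1 (Four resets per period).** Let $G=3/(4s)$, $a=1$ and $\gamma=-1/2$. Lemma 3 applies, since the supremum is $3/4$.

Put $f(t)=\sqrt2\,e^{-t/2}\sin(t/\sqrt2)$. Then $g=\frac98f$ and $h=-\frac32\dot f$. From $\ddot f+\dot f+\frac34f=0$ it follows that $\dot f^2+\frac34f^2\le1$ for $t\ge0$.

*First reset.* The ramp gives $\hat v_1=-1$ and $q_1=t-\frac98f$, with $\dot q_1(0)=-\frac18$. On $(0,\sqrt2\pi)$ the ratio $f(t)/t$ has negative derivative and falls from $1$ to $0$. At $t=\frac14$ it is below $e^{-1/8}<\frac89$. So $q_1$ has exactly one zero $s_2$ in $(0,\sqrt2\pi]$. This zero is simple, and $s_2<\frac14$.

*Second reset.* Its weight is $\hat v_2=s_2-1+\frac32\dot f(s_2)$. Since $\ddot f\ge-1-\frac34t$,
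$$\hat v_2\ge\tfrac12-\tfrac12s_2-\tfrac9{16}s_2^2>\tfrac13 .$$
Also $\hat v_2<\frac12$, because $w(0^+)=\frac12$ and $\dot w=-w+q$ with $q<0$ on $(0,s_2)$.

*No third reset.* The function $q_2=q_1+\frac98\hat v_2f(\cdot-s_2)$ has $\dot q_2(s_2)>0$. It is positive on $(s_2,\sqrt2\pi]$, where both terms are positive. For later times, $|f|\le2/\sqrt3$ gives $q_2>t-2>0$.

Theorem 3 therefore applies with $m=2$. At every sufficiently low frequency, all solutions converge to one response with four resets per period, and $V_n/\omega\to-(1-\hat v_2)$ for fixed $n$. The two-reset expression (13), used outside its validity, gives $V_n/\omega\to-1$. In this limit it overestimates each fixed odd harmonic $n\ge3$ by a factor between $3/2$ and $2$. The relative error of (15) is exponentially small.

### 8.2 Effects of the convergence assumption

A fast reference triggers resets so often that $w$ stays near zero. This opens the loop for slow signals, much as dither changes the effective gain of a nonlinearity [17].

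**Theorem 5 ($\mathcal H_\beta$ does not imply convergence).** Let $G=2/(s-1)$, $a=6$ and $\gamma=0$. This loop satisfies $\mathcal H_\beta$. For $r=\sin\omega t$ with $\omega\ge300$, the trajectories with $w(0)=0$ and $y_\pm(0)=\pm\frac34$ exist for all $t\ge0$. Each has infinitely many resets, which do not accumulate, and
$$y_+(t)>\tfrac12,\qquad y_-(t)<-\tfrac12\qquad\text{for all }t\ge0 .$$
In particular, Claim C is false.

*Proof.* Lemma 3 applies with $T_0=2/(s+1)$ and $H=(s+1)/((s+2)(s+3))$. The flow is
$$\dot y=y+2w,\qquad\dot w=-6w+6q,\qquad q=r-y .$$

*Reset instants.* Just after a reset at $s$, both $q$ and $w$ vanish. Until the next reset,
$$q(t)=\int_s^t\big(4e^{-2(t-\theta)}-3e^{-3(t-\theta)}\big)\big(\dot r(\theta)-r(\theta)\big)\,d\theta .$$
The kernel is positive. So $q\ne0$ just after $s$, and the sinusoid $\dot r-r$ changes sign between any two resets. Resets therefore do not accumulate. They cannot stop either, since $q$ would then approach a nonzero sinusoid.

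*A bound on $\dot y$.* Initially and after each reset the state is $(y_0,0)$ with $|y_0|\le1$. Measuring time from that moment,
$$\dot y(t)=y_0(9e^{-3t}-8e^{-2t})+\int_0^t12(3e^{-3\theta}-2e^{-2\theta})\,r(t-\theta)\,d\theta .$$
The first bracket has modulus at most $1$, and the kernel has $L^1$ norm $32/9$. Hence $|\dot y|\le5$.

*Trapping.* Suppose that $y_+$ first reaches $\frac12$ at time $t'$. Let $\Delta=2\pi/\omega<0.021$. Then $t'\ge\frac1{20}>\Delta$, and $\frac12\le y_+\le\frac34$ on $[t'-\Delta,t']$. On this interval $|q|\le\frac74$ and $q$ takes both signs, so a reset occurs in its interior. Consequently
$$|w(t')|\le6\cdot\tfrac74\,\Delta<\tfrac14 .$$
The left derivative $\dot y_+(t')=\frac12+2w(t')$ is then positive, which is a contradiction. The same argument, with signs reversed, applies to $y_-$. ∎

Some later work also requires the linear blocks to be Hurwitz. The next example shows that even a Hurwitz $G$ does not make the periodic response stable.

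**Example 2 (Unstable response with a stable plant).** Let $a=30$, $\gamma=0$ and
$$G_\epsilon=\frac{(s+4)^3}{(s^2+\epsilon s+1)(s+1)}-1,\qquad0\le\epsilon\le1 .$$
Then $T_0=\big((11-\epsilon)s^2+(47-\epsilon)s+63\big)/(s+4)^3$, and $|\nu T_0(j\nu)|\le11+\frac{47}4+\frac{63}{16}<30$. By Lemma 3, $\mathcal H_\beta$ holds.

Take $\epsilon=0$ first, and let $(A_G,B_G,C_G)$ be the companion realization. Theorem 4(i) gives a regular symmetric solution for large $\omega$. At its reset $\dot w=-av$, so (11) gives
$$S_1=\operatorname{diag}\Big(I+\frac v{\dot q(t_1^-)}B_GC_G,\ 0\Big).$$
By (16), $v/\dot q(t_1^-)=-2aT^2/\pi^2+O(T^3)$. The $\zeta$-block of $e^{AT}$ is $e^{A_GT}-\frac12aT^2B_GC_G+O(T^3)$. The nonzero eigenvalues of $M$ are thus those of
$$e^{A_GT}-\bar aT^2B_GC_G+O(T^3),\qquad\bar a=a\Big(\frac12+\frac2{\pi^2}\Big).$$

The eigenvalues $\pm j,-1$ of $A_G$ are simple. In an eigenbasis, the diagonal entry of $B_GC_G$ belonging to $j$ is the residue
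$$\operatorname{Res}_{s=j}G_0=\frac{(4+j)^3}{2j(1+j)}=-\frac{5+99j}4 .$$
Subtract $I$, divide by $T$ and apply first-order perturbation of simple eigenvalues. This gives an eigenvalue of $M$ with
$$\mu=e^{jT}+\tfrac14(5+99j)\bar aT^2+O(T^3),\qquad|\mu|^2=1+\tfrac52\bar aT^2+O(T^3).$$

Fix $\omega$ large enough that $|\mu|>1$. The function in (12) depends continuously on $\epsilon$ in $C^1[0,T]$ and always vanishes at both endpoints. So (12) and regularity persist for small $\epsilon>0$, as does $|\mu|>1$. For such $\epsilon$ the plant is Hurwitz, $\mathcal H_\beta$ holds, and the periodic response is unstable.

### 8.3 Method validity

Theorems 1 and 2 decide existence and exponential stability at a given frequency, under their stated nondegeneracy conditions. Global convergence is proved only at sufficiently low and sufficiently high frequencies, and no numerical thresholds are derived. Theorem 3 excludes the Clegg integrator and degenerate ramp responses. Theorem 4(ii) does not decide the case in which the rightmost eigenvalues of $A_{11}$ lie on the imaginary axis.

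## 9 Conclusion

The impulsive description gives the two-reset response exactly, without a small-angle approximation. At low frequencies, for invertible $A_R$ and a regular ramp response, it also gives the response with any number of resets, up to an exponentially small error.

Whether such a response is the steady state does not follow from $\mathcal H_\beta$ alone. Under the hypotheses of Theorems 3 and 4 it does follow when the slope of the certificate matches the gain of the resetting states: $\chi(0)$ at low frequencies and $0$ at high frequencies. A global convergence test for intermediate frequencies remains open.

## References

[1] R. N. Buitenhuis, N. Saikumar, S. H. HosseinNia. Frequency-domain modelling of reset control systems using an impulsive description. arXiv:2009.13341, 2020.

[2] J. C. Clegg. A nonlinear integrator for servomechanisms. *Trans. AIEE, Part II*, 77, 1958.

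[3] I. Horowitz, P. Rosenbaum. Non-linear design for cost of feedback reduction in systems with large parameter uncertainty. *Int. J. Control*, 21, 1975.

[4] N. Saikumar, R. K. Sinha, S. H. HosseinNia. "Constant in gain lead in phase" element: application in precision motion control. *IEEE/ASME Trans. Mechatronics*, 24, 2019.

[5] Y. Guo, Y. Wang, L. Xie. Frequency-domain properties of reset systems with application in hard-disk-drive systems. *IEEE Trans. Control Syst. Technol.*, 17, 2009.

[6] N. Saikumar, K. Heinen, S. H. HosseinNia. Loop-shaping for reset control systems: a higher-order sinusoidal-input describing functions approach. arXiv:2008.10908, 2020.

[7] X. Zhang, M. B. Kaczmarek, S. H. HosseinNia. Frequency response analysis for reset control systems: application to predict precision of motion systems. arXiv:2206.00523, 2022.

[8] X. Zhang, S. H. HosseinNia. Higher-order sinusoidal input describing functions for open-loop and closed-loop reset control with application to mechatronics systems. arXiv:2412.13086, 2024.

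[9] X. Zhang, S. H. HosseinNia. Enhancing the reliability of closed-loop describing function analysis for reset control applied to precision motion systems. arXiv:2412.00502, 2024.

[10] A. A. Dastjerdi, A. Astolfi, N. Saikumar, N. Karbasizadeh, D. Valério, S. H. HosseinNia. Closed-loop frequency analysis of reset control systems. *IEEE Trans. Automat. Control*, 68, 2023. Statements are cited from arXiv:2001.10487.

[11] K. R. Krishnan, I. M. Horowitz. Synthesis of a non-linear feedback system with significant plant-ignorance for prescribed system tolerances. *Int. J. Control*, 19, 1974.

[12] O. Beker, C. V. Hollot, Y. Chait, H. Han. Fundamental properties of reset control systems. *Automatica*, 40, 2004.

[13] O. Beker, C. V. Hollot, Y. Chait. Forced oscillations in reset control systems. *Proc. IEEE Conf. Decision and Control*, 2000.

[14] Ya. Z. Tsypkin. *Relay Control Systems*. Cambridge University Press, 1984.

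[15] M. di Bernardo, C. J. Budd, A. R. Champneys, P. Kowalczyk. *Piecewise-smooth Dynamical Systems*. Springer, 2008.

[16] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] G. Zames, N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 21, 1976.
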